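\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A varying terminal time as the limit of first passage times: sharp rates for almost every moving target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: In a varying terminal time problem, a diffusion is controlled until its mean first reaches a target. We compare it with the problem in which $N$ agents are controlled until their average first reaches a target $\alpha+\beta t$. We assume a compact control set, Lipschitz coefficients without interaction, and regular data of polynomial growth, but no transversality, controllability or ellipticity. The values $V_N$ converge to the value $V$ for all $(\alpha,\beta)$ outside countably many Lipschitz curves, and for almost every $(\alpha,\beta)$,
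\[
-C(\log N/N)^{1/3}\le V_N-V\le C(\log N/N)^{1/4}.
\]
Both orders are attained, logarithms included. For constant targets the same bounds hold at almost every level if some control raises the mean at a uniformly positive rate. Without such a control, convergence can fail on an interval of levels. Convergence outside countably many curves, without a rate, also holds for McKean--Vlasov systems with bounded Lipschitz coefficients and bounded continuous costs.

\medskip
\noindent\textbf{Keywords}: varying terminal time; mean field limit; first passage time; rate of convergence

\noindent\textbf{MSC2020}: 93E20; 49N80; 60K35

\section{Introduction}

The varying terminal time problem of Yang \cite{Y19} starts from a controlled equation
\begin{equation}\label{sde}
X^u(t)=x_0+\int_0^t b(X^u(s),u(s))\dd s+\int_0^t\sigma(X^u(s),u(s))\dd W(s),\qquad t\in[0,T].
\end{equation}
The system runs until the deterministic time
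\begin{equation}\label{tau}
\tau^u=\inf\big\{t\in[0,T]:\E[\Phi(X^u(t))]\ge\alpha+\beta t\big\}\wedge T,
\end{equation}
and one minimizes $\E\big[\int_0^{\tau^u}f(X^u(t),u(t))\dd t+\Psi(X^u(\tau^u))\big]$. The target is constant in \cite{Y19}, that is, $\beta=0$. A target that moves with time appears in the mean-variance model \cite{Y22}.

Work on this problem has concentrated on necessary conditions. The maximum principle of \cite{Y19} assumes that the optimal mean crosses the target transversally, and an example there shows how a tangency destroys the differentiability of $\tau^u$. Shi and Yang \cite{SY} treated non-convex control domains, and Wang and Yang \cite{WY} treated recursive costs. Existence and bang-bang results for linear systems are in \cite{Y25}.

A control problem that depends on the law of the state is usually justified as the limit of problems with many agents. For a fixed horizon, see Lacker \cite{L17} for convergence and \cite{CDJS,DDJ,M26} for rates. The results closest to our subject are those of Daudin \cite{D23}, who proved convergence under a state constraint for nondegenerate noise, and of Dupuis, Laschos and Ramanan \cite{DLR}, who proved it for a risk-sensitive exit time problem on a finite state space. Models in which agents leave one at a time are studied in \cite{BEH,CJS}. Already for ordinary differential equations, an exit time problem without controllability at the boundary can have several distinct, discontinuous value functions; see Barles and Perthame \cite{BP}.

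The expectation in (\ref{tau}) is never observed. A manager with $N$ accounts $X^1,\dots,X^N$ observes their average, and stops at the random time
\begin{equation}\label{tauN}
\tau_N=\inf\Big\{t\in[0,T]:\frac1N\sum_{i=1}^N\Phi(X^i(t))\ge\alpha+\beta t\Big\}\wedge T.
\end{equation}
We ask whether the value $V$ of problem (\ref{tau}) describes the value $V_N$ of problem (\ref{tauN}), and how accurately. The fixed horizon theory does not apply, because a first passage time is a discontinuous function of the path. Nor can tangency be dismissed as exceptional: in Examples \ref{ex-up} and \ref{ex-low}, every optimal control is tangent to the target, for an open set of targets.

Under Assumptions \ref{A1} and \ref{A2}, which concern only compactness, regularity and growth, Theorem \ref{main} gives the following answer.
\begin{itemize}
\item $V_N\to V$ for all $(\alpha,\beta)$ outside countably many Lipschitz curves.
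\item For almost every $(\alpha,\beta)$, the finite population loses at most $C(\log N/N)^{1/4}$ and gains at most $C(\log N/N)^{1/3}$, where $C$ depends on the target. Neither order can be improved.
\item Fix $\beta$, for instance $\beta=0$. If some control makes the mean grow uniformly faster than the target, then convergence holds for all but countably many $\alpha$, and the rates hold for almost every $\alpha$. Otherwise convergence can fail on an interval.
\end{itemize}
The noise may be degenerate and controlled, and the cost may have either sign. To our knowledge, these are the first rates for a mean field control problem that ends when the empirical measure reaches a target.

The proof has a geometric part and a probabilistic part. Rotating the target about the point of contact turns a tangency into a crossing. Combined with a mixing of controls, this bounds the value from one side on a cone of targets. We then argue as in the Denjoy--Young--Saks theory \cite[Chapter IX]{S37} to obtain two-sided bounds almost everywhere. The probabilistic part shows that, however the agents are coordinated, their average is imitated by an attainable mean, with an error in the increments that shrinks towards the terminal time. The counting argument there uses the geometric partitions of Birg\'e \cite{B87}.

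Section 2 formulates the two problems. Section 3 contains the lemmas, the convergence theorem and the examples. Section 4 concludes, and Appendix \ref{app} treats interacting agents.

\section{The finite population control problem}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. A control is a $U$-valued process, progressively measurable for the augmented filtration of $W$. The state (\ref{sde}) takes values in $\R^n$, and
\[
\Phi:\R^n\to\R,\qquad f:\R^n\times U\to\R^k,\qquad \Psi:\R^n\to\R^k,\qquad G:\R^k\to\R.
\]
The next two assumptions hold throughout Sections 2 and 3.

\begin{assumption}\label{A1}
$U$ is a nonempty compact subset of a Euclidean space. The functions $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $u$.
\end{assumption}

\begin{assumption}\label{A2}
$f$ is continuous, $\Phi$ and $\Psi$ are of class $C^2$, and $G$ is locally Lipschitz. The functions $f$, $G$ and the first two derivatives of $\Phi,\Psi$ have polynomial growth.
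\end{assumption}

A control $u$ determines a curve $y^u=(m^u,c^u)$ by
\[
m^u(t)=\E[\Phi(X^u(t))],\qquad c^u(t)=\E\Big[\int_0^tf(X^u(s),u(s))\dd s+\Psi(X^u(t))\Big].
\]
Targets are indexed by $\Pi=\{p=(\alpha,\beta):\alpha>\Phi(x_0)\}$. We write $\ell_p(t)=\alpha+\beta t$ and use the norm $\|p\|=|\alpha|+(1+T)|\beta|$, which dominates both $|\beta|$ and $\max_{[0,T]}|\ell_p|$. For a continuous function $m$, put
\[
\tau(m,p)=\inf\{t\in[0,T]:m(t)\ge\ell_p(t)\}\wedge T.
\]
The value of the varying terminal time problem is
\[
V(p)=\inf_u G\big(c^u(\tau(m^u,p))\big).
\]
The problem of \cite{Y19} corresponds to $k=1$, $G(c)=c$ and $\beta=0$. For a scalar state, the choice $f=0$, $\Psi(x)=(x,x^2)$, $G(c)=c_2-c_1^2$ gives the terminal variance.

Now let $W^1,\dots,W^N$ be independent copies of $W$. An $N$-agent control consists of $U$-valued processes $u^1,\dots,u^N$, each progressively measurable for the \emph{joint} filtration. Let $X^i$ solve (\ref{sde}) with $(u^i,W^i)$, and define the random curve $y_N=(m_N,c_N)$ by
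\[
m_N(t)=\frac1N\sum_{i=1}^N\Phi(X^i(t)),\qquad c_N(t)=\frac1N\sum_{i=1}^N\Big[\int_0^tf(X^i(s),u^i(s))\dd s+\Psi(X^i(t))\Big].
\]
With $\tau_N=\tau(m_N,p)$, the value of the finite population problem is
\[
V_N(p)=\inf_{u^1,\dots,u^N}\E\big[G(c_N(\tau_N))\big].
\]

The following condition is used only when the slope $\beta$ is fixed.

\begin{assumption}\label{A3}
There are $\kappa>0$ and a control whose curve $y^*=(m^*,c^*)$ satisfies $m^*(t)-m^*(s)\ge(\beta+\kappa)(t-s)$ for $0\le s\le t\le T$.
\end{assumption}

\begin{remark}
The control in Assumption \ref{A3} need not be optimal, and need not reach the target. If $\beta=0$ and $\Phi$ is wealth, it is enough to keep a positive initial wealth in an account with a positive interest rate.
\end{remark}

We treat two families $P$ of targets together.

\smallskip
\noindent\textbf{Case (a).} $P=\Pi$, with planar Lebesgue measure.

\noindent\textbf{Case (b).} $\beta$ is fixed, Assumption \ref{A3} holds, and $P=\{(\alpha,\beta):\alpha>\Phi(x_0)\}$, with linear Lebesgue measure.

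\section{Preliminary results and convergence theorem}

Lemmas \ref{convex}--\ref{stable} concern the limit problem. They compare an optimistic value with a pessimistic one, first qualitatively (Lemma \ref{gap}) and then with a rate (Lemma \ref{stable}). Lemmas \ref{chernoff} and \ref{shadow} concern the $N$ agents. The two parts are joined in Theorem \ref{main}. We write
\[
\eps_N=(\log N/N)^{1/2},\qquad \theta_N=(\log N/N)^{1/3}.
\]
The letter $C$ denotes constants that do not depend on $N$ or on the control.

\subsection{Preliminary lemmas}

Let $\K$ be the closure in $C([0,T];\R^{1+k})$ of the set of all curves $y^u$. Put $\mathcal L^u\varphi=b\cdot\varphi_x+\frac12\mathrm{tr}(\sigma\sigma^\top\varphi_{xx})$ and $g=(\mathcal L^u\Phi,\,f+\mathcal L^u\Psi)$. The convexity below is familiar for attainable laws; see \cite{P20}.

\begin{lemma}\label{convex}
$\K$ is compact and convex. There is $L$ such that $y$ and $G\circ c$ are $L$-Lipschitz for every $y=(m,c)\in\K$.
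\end{lemma}
\begin{proof}
Every moment of $\sup_t|X^u(t)|$ is bounded uniformly in $u$, and $\dot y^u(t)=\E[g(X^u(t),u(t))]$ by It\^o's formula. This gives the Lipschitz bounds and compactness.

Let $u^0,u^1$ be controls, viewed as functionals of the Brownian path, and let $w\in[0,1]$. For $\eta>0$, choose an event $A$ of probability $w$ determined by $W(\eta)$. Use a constant action up to time $\eta$. After that, apply $u^1$ on $A$ and $u^0$ on $A^c$ to the Brownian motion $W(\eta+\cdot)-W(\eta)$, which is independent of $A$. As $\eta\to0$, the state at time $\eta$ tends to $x_0$ in every $L^q$. By Gronwall's inequality and the moment bounds, the resulting curves converge uniformly to $wy^{u^1}+(1-w)y^{u^0}$.
\end{proof}

For $\eps\ge0$, let $S_\eps(m,p)$ be the compact set of times $t\in[0,T]$ such that
\[
m\le\ell_p+\eps\ \text{ on }[0,t],\qquad\text{and either }\ m(t)\ge\ell_p(t)-\eps\ \text{ or }\ t=T.
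\]
If $\tilde m$ is continuous and $\tilde m(0)=\Phi(x_0)$, then
\begin{equation}\label{perturb}
\|\tilde m-m\|_\infty\le\eps\quad\Longrightarrow\quad\tau(\tilde m,p)\in S_\eps(m,p).
\end{equation}
In the spirit of \cite{BP}, define
\[
V_-(p)=\min_{(m,c)\in\K}\ \min_{t\in S_0(m,p)}G(c(t)),\qquad
V_+^\eps(p)=\inf_{(m,c)\in\K}\ \max_{t\in S_\eps(m,p)}G(c(t)).
\]
The function $V_+^\eps$ is nondecreasing in $\eps$; let $V_+$ be its limit as $\eps\downarrow0$. The relation $t\in S_0(m,p)$ is closed in $(t,m,p)$. Hence the minimum is attained and $V_-$ is lower semicontinuous. By (\ref{perturb}) and the definition of $\K$,
\begin{equation}\label{order}
V_-\le V\le V_+\le V_+^\eps\qquad(\eps>0).
\end{equation}

\begin{lemma}\label{cross}
Let $(m,c)\in\K$, $q=(\alpha_q,\beta_q)\in\Pi$, $\rho>0$ and $t\in[0,T]$. Suppose that
\[
m(t)=\ell_q(t)+2\rho^2,\qquad m(t)-m(s)\ge(\beta_q+\rho)(t-s)\quad\text{for }0\le s\le t.
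\]
Then $V_+^{\rho^2}(q)\le G(c(t))+3L\rho$.
\end{lemma}
\begin{proof}
Let $s\in S_{\rho^2}(m,q)$. The first condition forces $s<t$. Therefore $-\rho^2\le m(s)-\ell_q(s)\le2\rho^2-\rho(t-s)$, and so $t-s\le3\rho$.
\end{proof}

\begin{lemma}\label{gap}
The set $\Sigma=\{p\in P:V_-(p)<V_+(p)\}$ is covered by countably many Lipschitz curves in case (a), and is countable in case (b). In case (a) the convexity of $\K$ is not needed.
\end{lemma}
\begin{proof}
It suffices to treat $\Sigma_r=\{p\in P:V_-(p)<r<V_+(p)\}$ for rational $r$. Let $p\in\Sigma_r$, and let $(m,c,t)$ attain $V_-(p)$. If $t=T$, then $V_+(q)<r$ whenever $\ell_q>\ell_p$ on $[0,T]$, because $S_\eps(m,q)=\{T\}$ for small $\eps$. If $t<T$, then $m(t)=\ell_p(t)$ and $t>0$.

\emph{Case (a).} When $t<T$, choose $\delta\in(0,t)$ with $G\circ c<r$ on $[t-\delta,t]$. Let $q$ satisfy
\[
\ell_q(t-\delta)>\ell_p(t-\delta),\qquad \ell_q(t)<\ell_p(t).
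\]
Then $m<\ell_q$ on $[0,t-\delta]$ and $m(t)>\ell_q(t)$. So $S_\eps(m,q)\subset[t-\delta,t]$ for small $\eps$, and $V_+(q)<r$.

Whatever the value of $t$, there is thus an open sector $\Gamma$, bounded by rational directions, such that $p+\Gamma$ misses $\Sigma_r$. If two points of $\Sigma_r$ have the same $\Gamma$, their difference lies outside $\Gamma\cup(-\Gamma)$. The points with a given $\Gamma$ therefore lie on a Lipschitz graph over the line orthogonal to the axis of $\Gamma$.

\emph{Case (b).} When $t<T$, apply Lemma \ref{cross} to $(1-w)(m,c)+wy^*$. For small $w_0$, it gives
\[
V_+\big(\alpha+w(m^*(t)-m(t))-2\rho^2,\ \beta\big)<r\qquad\text{for }0<w<w_0,\ 0<\rho\le\kappa w.
\]
These levels fill a nondegenerate interval whose closure contains $\alpha$. Hence every point of $\Sigma_r$ is isolated in $\Sigma_r$ from at least one side, and $\Sigma_r$ is countable.
\end{proof}

The next lemma makes the sectors quantitative. The target $p'$ may leave $P$ in case (b); this will be needed for the lower bound on $V_N$.

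\begin{lemma}\label{cone}
For almost every $p\in P$, there are $K<\infty$ and $\rho_0\in(0,1)$ with the following property. For each $p'\in\Pi$ with $\|p'-p\|\le\rho_0$, there is a vector $v$ parallel to $P$, with $\|v\|\le K$, such that
\begin{equation}\label{ball}
V_+^{\rho^2}(q)\le V_-(p')+K\rho
\end{equation}
whenever $\rho\in(0,\rho_0]$, $\rho\ge\|p'-p\|$, $q\in P$ and $\|q-p-\rho v\|\le\rho$.
\end{lemma}
\begin{proof}
The envelopes $m^+=\max_\K m$ and $m^-=\min_\K m$ are Lipschitz. Call $p=(\alpha,\beta)$ regular if, for $\varphi=m^+$ and $\varphi=m^-$, every zero of $\varphi-\ell_p$ lies in $(0,T)$ and is a point where $\varphi'$ exists and differs from $\beta$.

For each $\beta$, almost every $\alpha$ is regular, by the area formula for the Lipschitz function $\varphi(t)-\beta t$. Almost every point of $\Pi$ is also regular. Indeed, the pairs $(t,\beta)$ for which $t\in\{0,T\}$, or $\varphi'(t)$ does not exist, or $\varphi'(t)=\beta$, form a null set, and the map $(t,\beta)\mapsto(\varphi(t)-\beta t,\beta)$ is locally Lipschitz.

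Fix a regular $p$ and let $Z=\{t:m^+(t)=m^-(t)=\ell_p(t)\}$. This set is compact and discrete, hence finite. Since $m^+\ge m^-$, the two envelopes have the same derivative at each $t_*\in Z$. Write it as $\beta+\gamma$, where $\gamma=\gamma(t_*)\ne0$. Choose $r>0$ so that, for every $t_*\in Z$, we have $[t_*-2r,t_*+2r]\subset(0,T)$ and
\begin{equation}\label{squeeze}
|m(s)-\ell_p(s)-\gamma(s-t_*)|\le\tfrac12|\gamma|\,|s-t_*|\qquad\text{for }|s-t_*|\le2r,\ (m,c)\in\K.
\end{equation}
By continuity, there is $d_0>0$ with $\max_\K|m(t)-\ell_p(t)|\ge d_0$ whenever $\mathrm{dist}(t,Z)\ge r$.

Let $(m,c,t)$ attain $V_-(p')$, so that $m\le\ell_p+\rho$ on $[0,t]$. We distinguish three situations. In each of them $\rho_0$ is taken small in terms of $p$ only.

\smallskip
\emph{(i) $t=T$.} Take $v=(3,0)$. Then $\ell_q\ge\ell_p+2\rho>m+\rho^2$ on $[0,T]$. So $S_{\rho^2}(m,q)=\{T\}$, and (\ref{ball}) follows.

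\smallskip
\emph{(ii) $t<T$ and $|t-t_*|<r$ for some $t_*\in Z$.} Here $m(t)=\ell_{p'}(t)$, so (\ref{squeeze}) gives $|t-t_*|\le2\rho/|\gamma|$. If $\gamma<0$, then $m-\ell_p\ge|\gamma|r>\rho$ at the time $t_*-2r<t$, which is impossible. So $\gamma>0$. Take $v=(3,0)$ again. As in (i), $S_{\rho^2}(m,q)$ misses $[0,t]$. At the time $t_*+12\rho/\gamma$ we have $m\ge\ell_p+6\rho>\ell_q+\rho^2$. Hence $S_{\rho^2}(m,q)\subset[t,t+14\rho/\gamma]$, and (\ref{ball}) follows.

\smallskip
\emph{(iii) $t<T$ and $\mathrm{dist}(t,Z)\ge r$.} Again $m(t)=\ell_{p'}(t)$. Choose $y^\circ=(m^\circ,c^\circ)\in\K$ such that $D=m^\circ(t)-m(t)$ satisfies $|D|\ge d_0/2$. Let $\varsigma$ be the sign of $D$, and let $A=3+18(L+|\beta|)/d_0$. Set
\[
\begin{array}{lll}
w_1=0,& v=(5\varsigma+At,\,-A)&\text{in case (a)},\\[2pt]
w_1=A\rho/\kappa,\quad& v=\big(5\varsigma+A\kappa^{-1}(m^*(t)-m(t)),\,0\big)\quad&\text{in case (b)}.
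\end{array}
\]
Consider
\[
(\tilde m,\tilde c)=(1-w_1-w_2)(m,c)+w_1y^*+w_2y^\circ,
\]
where the term $w_1y^*$ is absent in case (a), and where $w_2$ is determined by $\tilde m(t)=\ell_q(t)+2\rho^2$. In both cases this equation reads $w_2D=5\varsigma\rho+e$ with $|e|\le2\rho+2\rho^2\le4\rho$. Thus $0<w_2\le18\rho/d_0$, and $(\tilde m,\tilde c)\in\K$ by convexity.

For $s<t$ we have $m(t)-m(s)\ge\ell_{p'}(t)-\ell_{p'}(s)\ge(\beta-\rho)(t-s)$. Therefore
\[
\frac{\tilde m(t)-\tilde m(s)}{t-s}\ge\beta-\rho+\kappa w_1-(L+|\beta|)w_2\ge\beta+\kappa w_1-(A-2)\rho\ge\beta_q+\rho.
\]
The last step uses $\beta_q\le\beta-(A-1)\rho$ in case (a), and $\beta_q=\beta$ in case (b). Since $G(\tilde c(t))\le G(c(t))+C\rho$, Lemma \ref{cross} gives (\ref{ball}).
\end{proof}

Inequality (\ref{ball}) controls $V_+^{\rho^2}$ only at displaced targets. To return to $p$ we use a theorem of Chabrillac and Crouzeix \cite{CC}: a real function on a Euclidean space that is nondecreasing in each variable is Fr\'echet differentiable almost everywhere.

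\begin{lemma}\label{stable}
For almost every $p\in P$, we have $V_-(p)=V(p)=V_+(p)$, and there is $C_p$ such that, for all small $\rho>0$,
\begin{align}
V_-(p')&\ge V(p)-C_p\rho&&\text{if }p'\in\Pi,\ \|p'-p\|\le\rho,\label{low}\\
V_+^{\rho^2}(p')&\le V(p)+C_p\rho&&\text{if }p'\in P,\ \|p'-p\|\le\rho.\label{up}
\end{align}
\end{lemma}
\begin{proof}
For $p$ as in Lemma \ref{cone}, let $v$ be the vector associated with $p'=p$. In the unit ball around $v$, choose a rational basis $(e_i)$ of the directions of $P$. It has two vectors in case (a) and one in case (b). We may take $K$ and $\rho_0$ rational. Up to a null set, $P$ is then a countable union of sets $E$ on each of which $(e_i)$, $K$ and $\rho_0$ are constant. After subdividing, we may assume that each $E$ has diameter at most $\rho_0$ for the $\ell^1$ norm of the coordinates $(z_i)$ in the basis $(e_i)$.

Fix such a set $E$. Balls are convex, so (\ref{ball}) gives
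\begin{equation}\label{mono}
V_+^{s^2}\Big(q+\sum_i s_ie_i\Big)\le V_-(q)+Ks\qquad\text{for }q\in E,\ s_i\ge0,\ s=\sum_is_i\in(0,\rho_0],
\end{equation}
provided the point on the left lies in $P$. By (\ref{order}), the bounded function $H=K\sum_iz_i-V_-$ is nondecreasing on $E$ for the coordinatewise order. It has the nondecreasing extension
\[
z\mapsto\sup\big(\{H(z'):z'\in E,\ z'\le z\}\cup\{\textstyle\inf_EH\}\big).
\]
By the theorem just quoted and Lebesgue's density theorem, almost every $p\in E$ is a point of outer density one of $E$ and satisfies
\begin{equation}\label{lipE}
|V_-(q)-V_-(p)|\le C\|q-p\|\qquad\text{for }q\in E\text{ near }p.
\end{equation}
Fix such a $p$. Given constants $0<a<a'$, the set $E$ meets every ball of $P$ of radius $a\rho$ within distance $a'\rho$ of $p$, once $\rho$ is small.

Let $p'\in\Pi$ with $\|p'-p\|\le\rho$. The ball in Lemma \ref{cone} contains some $q\in E$. By (\ref{lipE}), (\ref{order}) and (\ref{ball}),
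\[
V_-(p)-C\rho\le V_-(q)\le V_-(p')+K\rho.
\]
If moreover $p'\in P$, then the set $\{p'-\sum_is_ie_i:\rho\le s_i\le2\rho\}$ contains some $q\in E$. By (\ref{mono}) and (\ref{lipE}),
\[
V_+^{\rho^2}(p')\le V_-(q)+4K\rho\le V_-(p)+C\rho.
\]
Taking $p'=p$ and $\rho\to0$ gives $V_-(p)=V(p)=V_+(p)$. The last two displays are then (\ref{low}) and (\ref{up}).
\end{proof}

We turn to the $N$ agents. For a state path $X$, let $R=C_0\sup_t(1+|X(t)|)^{q_0}$. We choose $C_0,q_0$ so that $R$ bounds $|g|$, $|\sigma^\top\Phi_x|^2$ and $|\sigma^\top\Psi_x|^2$ along the path, for all actions. Every moment of $R$ is bounded uniformly over controls, including $N$-agent controls.

Coordinated agents are not independent. Nevertheless they obey a Chernoff bound, provided it is centred at the best mean that one agent can achieve.

\begin{lemma}\label{chernoff}
Let $\xi$ be either $R$ or $\int_0^T\lambda(t)\cdot g(X(t),u(t))\dd t$, with $\lambda$ bounded and deterministic. Let $\mu=\sup_u\E[\xi]$ and $\mu_2=\sup_u\E[\xi^2]$, the suprema being over one-agent controls. For an $N$-agent control, let $\xi^i$ be the value of $\xi$ for agent $i$. Then, for $\gamma,x>0$,
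\[
\Pb\Big(\frac1N\sum_i\xi^i\ge\mu+\gamma\mu_2+\frac{x}{\gamma N},\ \ \max_i\xi^i\le\frac1\gamma\Big)\le e^{-x}.
\]
If the agents are independent copies of one controlled process, $\mu$ may be replaced by $\E[\xi^1]$.
\end{lemma}
\begin{proof}
The function $F(z)=1+\gamma z+\gamma^2z^2$ is positive, and $F(z)\ge e^{\gamma z}$ when $\gamma z\le1$. Also $\E[F(\xi)]\le\exp(\gamma\E[\xi]+\gamma^2\mu_2)$ for a single agent. By Markov's inequality, this settles the independent case and reduces the general case to
\begin{equation}\label{tensor}
\E\Big[\prod_iF(\xi^i)\Big]\le\Big(\sup_u\E[F(\xi)]\Big)^N.
\end{equation}
Every control is a limit in measure of controls that are constant on the intervals of a deterministic partition $t_0<\dots<t_J$ and take values in a finite set $U_0$. The corresponding states converge uniformly in probability; see \cite[Section 3.2]{K80}. By Fatou's lemma it suffices to prove (\ref{tensor}) for such controls.

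Let $h^i_j$ be the list of the actions and Brownian increment paths of agent $i$ on the first $j$ intervals. Then $F(\xi^i)=v_J(h^i_J)$ for a Borel function $v_J$ that depends neither on $i$ nor on the rule by which actions are chosen. Define backwards
\[
v_{j-1}(h)=\max_{a\in U_0}\E[v_j(h,a,\Delta_j)],
\]
where $\Delta_j$ is a Brownian increment path on $[t_{j-1},t_j]$. Given the joint past at time $t_{j-1}$, the next $N$ actions are known and the next $N$ increments are independent. Hence
\[
\E\Big[\prod_iv_j(h^i_j)\Big]\le\E\Big[\prod_iv_{j-1}(h^i_{j-1})\Big],
\]
and the left side of (\ref{tensor}) is at most $v_0^N$. A single agent who always takes the first maximizing action obtains $\E[F(\xi)]=v_0$.
\end{proof}

\begin{lemma}\label{shadow}
There is $C_1$ such that the following hold for large $N$.

\noindent(i) If the agents are independent copies of $(X^u,u)$, then $\|y_N-y^u\|_\infty\le C_1\eps_N$ with probability at least $1-C_1/N$.

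\noindent(ii) For every $N$-agent control, the following holds with probability at least $1-C_1/N$. For each $t\in[0,T]$ there is $y=(m,c)\in\K$ with $|y(t)-y_N(t)|\le C_1\theta_N$ and
\begin{equation}\label{incr}
m(t)-m(s)\ge m_N(t)-m_N(s)-C_1\theta_N(t-s+\theta_N),\qquad0\le s\le t.
\end{equation}
\end{lemma}
\begin{proof}
Write $\theta=\theta_N$. The eighth moment of $R$, and Lemma \ref{chernoff} with $\gamma=N^{-1/4}$ and $x=\log N$, show that
\begin{equation}\label{good}
\max_iR^i\le N^{1/4},\qquad\frac1N\sum_iR^i\le C
\end{equation}
outside an event of probability $C/N$. We work on the event (\ref{good}), and discard a bounded number of further events of probability $C/N$.

By It\^o's formula, $y_N=a_N+M_N$, where $\dot a_N=N^{-1}\sum_ig(X^i,u^i)$ and $M_N$ is a continuous martingale starting at $0$. On (\ref{good}), $a_N$ is $C$-Lipschitz, and the bracket of each component of $M_N$ grows at rate at most $C/N$. Apply the exponential martingale inequality on $[0,T]$ and on each interval of a grid of mesh $\theta$. Since $(\theta\log N/N)^{1/2}=\theta^2$, we may assume that
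\begin{equation}\label{mart}
\|M_N\|_\infty\le C\eps_N,\qquad|M_N(t)-M_N(s)|\le C\theta(t-s+\theta)\quad(s\le t).
\end{equation}

(i) Apply the last statement of Lemma \ref{chernoff} to each component of $\pm\int_0^tg$, for $t\in\eps_N\mathbb Z\cap[0,T]$, with $\gamma=\eps_N$ and $x=2\log N$. This gives $|a_N-y^u|\le C\eps_N$ at the grid points, and hence everywhere. Now use (\ref{mart}).

(ii) First let $t\in\theta^2\mathbb Z\cap[0,T]$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the coordinate vectors of $\R^{1+k}$, with $\mathbf e_0$ corresponding to $m$. Let $\mathcal D_t$ be the convex hull of the following functions on $[0,t]$:
\begin{equation}\label{tests}
\pm\mathbf e_j\quad(0\le j\le k),\qquad\frac{\mathbf 1_{[s,t]}}{t-s+\theta}\,\mathbf e_0\quad(0\le s\le t).
\end{equation}
We claim that $\mathcal D_t$ has a $C\theta$-net in $L^1$ with at most $\exp(C\theta^{-1}\log N)$ elements.

An element of $\mathcal D_t$ is a constant vector of length at most one plus $\phi\,\mathbf e_0$, where $\phi$ is nondecreasing, $0\le\phi\le1/\theta$ and $\int\phi\le1$. The constant vectors have a net of size $C\theta^{-k-1}$. Put $\psi(z)=\phi(t+\theta-z)$ on $[\theta,t+\theta]$, and $\psi=0$ to the right of this interval. Let $z_j=\theta(1+\theta)^j$, and let $J$ be the first index with $z_J>1/\theta$. Then $J\le C\theta^{-1}\log N$, and $z_J>T+\theta$ for large $N$.

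On $[z_j,z_{j+1})$, let $\tilde\psi$ be $\psi(z_{j+1})$ rounded down to the set $\{0,z_0,\dots,z_J\}$. Since $\tilde\psi$ is monotone, there are at most $2^{2J+1}$ possibilities for it. Moreover,
\[
\frac{\psi((1+\theta)z)}{1+\theta}-\theta\le\tilde\psi(z)\le\psi(z).
\]
Consequently
\[
\int_\theta^{t+\theta}(\psi-\tilde\psi)\le\big(1-(1+\theta)^{-2}\big)+\int_\theta^{\theta+\theta^2}\psi+T\theta\le(3+T)\theta,
\]
which proves the claim.

Write $\langle\lambda,y\rangle=\int_0^t\lambda\cdot\dot y$. For every grid point $t$ and every $\lambda$ in its net, apply Lemma \ref{chernoff} with $\gamma=\theta$ and $x=C\theta^{-1}\log N=CN\theta^2$. Here $|\xi|\le CR$, so $\mu_2\le C$, and $\max_i\xi^i\le1/\theta$ on (\ref{good}). If the constant in $x$ is large, the union of the exceptional events has probability at most $1/N$. Since $a_N$ and the elements of $\K$ are uniformly Lipschitz, we can pass from the net to $\mathcal D_t$, and obtain
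\[
\sup_{\lambda\in\mathcal D_t}\ \min_{y\in\K}\ \langle\lambda,a_N-y\rangle\le C\theta.
\]
The pairing is bilinear, and it is continuous in $y$ because $\lambda$ is a step function. By Lemma \ref{convex} and the minimax theorem, a single $y\in\K$ satisfies $\langle\lambda,a_N-y\rangle\le C\theta$ for all $\lambda\in\mathcal D_t$. For the functions (\ref{tests}), this is the assertion with $a_N$ in place of $y_N$.

For a general $t$, use the preceding grid point; this changes all increments by $O(\theta^2)$. Finally, (\ref{mart}) allows us to replace $a_N$ by $y_N$.
\end{proof}

\subsection{Convergence theorem}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $P$ be the half-plane of case (a) or, under Assumption \ref{A3}, the half-line of case (b).

\noindent(i) $V_N(p)\to V(p)$ for every $p\in P\setminus\Sigma$. The set $\Sigma$ is covered by countably many Lipschitz curves in case (a), and is countable in case (b).

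\noindent(ii) For almost every $p\in P$, the restriction of $V$ to $P$ is differentiable at $p$, and there is $C_p<\infty$ such that
\begin{equation}\label{rates}
-C_p\Big(\frac{\log N}{N}\Big)^{1/3}\le V_N(p)-V(p)\le C_p\Big(\frac{\log N}{N}\Big)^{1/4},\qquad N\ge2.
\end{equation}
The upper bound is achieved by independent agents, each of whom observes only its own noise.

\noindent(iii) Each of the two orders in (\ref{rates}) is attained by some system on a nonempty open subset of $P$, both in case (a) and in case (b) with $\beta=0$. There is also a system satisfying Assumptions \ref{A1} and \ref{A2} for which $V_N(\alpha,0)\not\to V(\alpha,0)$ for all $\alpha$ in an interval.
\end{theorem}

Outside $\Sigma$, the common limit can be expressed through ordinary control problems with a fixed horizon and no constraint. For duality under expectation constraints with a fixed horizon, see \cite{PTZ}.

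\begin{corollary}\label{dual}
In the setting of Theorem \ref{main}, let $k=1$, $G(c)=c$ and $p\in P\setminus\Sigma$. Then
\[
\lim_{N\to\infty}V_N(p)=\min_{t\in[0,T]}\sup_\nu\inf_u\E\Big[\int_0^tf(X^u,u)\dd s+\Psi(X^u(t))+\int_{[0,t]}\big(\Phi(X^u(s))-\ell_p(s)\big)\nu(\dd s)\Big].
\]
Here $\nu$ ranges over the finite signed measures on $[0,t]$ that are nonnegative on $[0,t)$ if $t<T$, and nonnegative on $[0,T]$ if $t=T$.
\end{corollary}
\begin{proof}
The supremum over $\nu$ of $\int(m-\ell_p)\dd\nu$ is $0$ if $t\in S_0(m,p)$, and $+\infty$ otherwise. By the minimax theorem on $\K$, the right side equals $V_-(p)$. This is $V(p)$, since $p\notin\Sigma$.
\end{proof}

Three examples establish part (iii). In each of them time is an additional state coordinate, $d=k=1$ and $G(c)=c$. A bar denotes the average over the agents, and $B=N^{-1/2}\sum_iW^i$ is a Brownian motion. The first two examples are soft landing problems: the cost is the velocity with which the target is reached. In both we take
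\begin{equation}\label{box}
5/2<\alpha<7/2,\qquad|\beta|<1/10.
\end{equation}

\begin{example}[The upper order]\label{ex-up}
Let $T=5$, $U=[0,1]$, $\Phi=Y$, $\Psi=Z$, $f=10(t-4)_+$, and
\[
\dd Y=Z\,\dd t+\dd W,\qquad\dd Z=\big(8(1-t)_+u-1\big)\dd t,\qquad(Y(0),Z(0))=(0,2).
\]
The control $u=1$ keeps $Z\ge1$, so Assumption \ref{A3} holds. If the mean reaches the target, it does so with velocity $\E[Z]\ge\beta$. Otherwise the cost is at least $2$. Thus $V\ge\beta$.

Under the constant control $z/4$ with $z\in[0,1]$, the function $m(t)-\beta t$ increases strictly until the time $2+z-\beta<4$, when it equals $(2+z-\beta)^2/2-z/3$. By (\ref{box}), this number equals $\alpha$ for some $z$. Hence $V(p)=\beta$, and every optimal mean is tangent to the target.

Take any $N$-agent control, and let $\mathcal E=c_N(\tau_N)-\beta$ be the excess cost. On $\{\tau_N\le1\}$ we have $\mathcal E\ge9/10$. On the complement, condition on the past at time $1$. The control has no further effect, and
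\[
\bar Y(t)-\ell_p(t)=H-\tfrac12(t-t_*)^2+N^{-1/2}\tilde B(t)\quad(t\ge1),\qquad\mathcal E=t_*-\tau_N+5(\tau_N-4)_+^2.
\]
Here $\tilde B=B-B(1)$, while $H$ and $t_*\ge19/10$ are known at time $1$. Put $B^*=\max_{[1,5]}|\tilde B|$ and $\eta=\eps_N/4$.

If $\mathcal E<0$, then $t_*<\tau_N<5$. Comparing $\bar Y-\ell_p$ at $t_*$ and at $\tau_N$ gives $(\tau_N-t_*)^2\le4N^{-1/2}B^*$. So the negative part of $\mathcal E$ has conditional mean at most $CN^{-1/4}$.

Suppose that $H\ge\eta$. The event $\{N^{-1/2}B^*\le\eta/2\}$ has probability tending to one. On it, $\tau_N\le t_*-\sqrt\eta$, and so $\mathcal E\ge\sqrt\eta$.

Suppose that $H<\eta$. The event that $\tilde B\le-\frac14\sqrt{\log N}$ on $[3/2,5]$ has probability at least $N^{-1/16-o(1)}$. To see this, require $\tilde B(3/2)\le-\frac14\sqrt{\log N}-1$, and require that $\tilde B$ never exceeds $\tilde B(3/2)+1$ on $[3/2,5]$. On this event $\tau_N<3/2$ or $\tau_N=5$, and so $\mathcal E\ge2/5$.

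In all cases the conditional mean of $\mathcal E$ is at least $\frac12\sqrt\eta-CN^{-1/4}$ for large $N$. Therefore
\[
\liminf_{N\to\infty}\,(N/\log N)^{1/4}\big(V_N(p)-V(p)\big)>0.
\]
\end{example}

\begin{example}[The lower order]\label{ex-low}
Let $T=13$, $U=[-1,1]$, $\Phi=Y$, $\Psi=Z$, $f=30(t-12)_+$, and
\[
\dd Y=Z\,\dd t+\dd W,\qquad\dd Z=u\,\dd t,\qquad(Y(0),Z(0))=(0,1/5).
\]
Assumption \ref{A3} holds with $u=0$, and $V\ge\beta$ as before. The curve
\[
y^0(t)=\ell_p(t)-(1-t/10)_+^2\big(\alpha+(\beta+(\alpha-1)/5)\,t\big)
\]
has $y^0(0)=0$, $\dot y^0(0)=1/5$ and $|\ddot y^0|\le1/4$. It lies strictly below the target before time $10$, and on the target afterwards. Hence $V(p)=\beta$, and again every optimal mean is tangent.

The finite population does better by waiting just below the target and braking whenever the noise lifts it. Let $\gamma,K\ge1$ be constants, and put $h=K\theta_N$ and $\lambda=(h\log N/N)^{1/2}$. Then
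\[
\lambda/h=K^{-1/2}\theta_N,\qquad\lambda/h^2=K^{-3/2}.
\]
For $j\in\{1,\gamma\}$, let $\dd O_j=-(j/h)O_j\dd t+N^{-1/2}\dd B$ with $O_j(0)=0$. There is an absolute constant $A_0$ such that, with probability $1-O(1/N)$,
\begin{equation}\label{OU}
\max_{[0,T]}|O_j|\le A_0\lambda/\sqrt j\quad(j=1,\gamma),\qquad\max_{[11,12]}O_1\ge\lambda/4.
\end{equation}
The first bound follows from Gaussian maximal inequalities on intervals of length $h/j$. For the second, sample $O_1$ on $[11,12]$ at times $t_i$ spaced $h\log N$ apart. The $N^{1/3-o(1)}$ variables $O_1(t_{i+1})-N^{-1}O_1(t_i)$ are independent centred Gaussians of variance at least $h/(3N)$. Each exceeds $\lambda/3$ with probability at least $N^{-1/6-o(1)}$. So one of them does with probability $1-O(1/N)$, and the first bound then gives the second.

Fix $\gamma$ with $A_0/\sqrt\gamma\le1/16$. Fix a smooth function $\chi\ge0$ that vanishes near $0$, equals $A_0+1$ on $[1,10]$, is at least $1/8$ on $[10,11]$, and equals $1/8$ on $[11,12]$. Put
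\[
r=y^0-\lambda\chi,\qquad\xi=\bar Y-r,\qquad v=\bar Z-\dot r,\qquad\zeta=\xi+hv.
\]
Give every agent the control $u=\ddot r-v/h-\gamma\zeta/h^2$, truncated to $[-1,1]$. Without the truncation,
\[
\zeta=O_\gamma,\qquad\dd\xi=h^{-1}(\zeta-\xi)\dd t+N^{-1/2}\dd B.
\]
On the event (\ref{OU}), we therefore have $|\zeta|\le\lambda/16$ and $|\xi-O_1|\le\lambda/16$. It follows that
\[
|u|\le1/4+C\lambda+(A_0+1+\gamma)K^{-3/2}.
\]
Fix $K$ so large that the truncation is inactive on this event for large $N$.

On (\ref{OU}), the target is not reached before time $10$, by the choice of $\chi$. It is reached by time $12$, because $\xi$ attains $3\lambda/16$ on $[11,12]$. At time $\tau_N$ we have $\xi=\lambda\chi\ge\lambda/8$, and so $hv=\zeta-\xi\le-\lambda/16$. The cost is
\[
\bar Z(\tau_N)=\dot r(\tau_N)+v(\tau_N)\le\beta+C\lambda-\lambda/(16h).
\]
The cost is bounded on the remaining event. Therefore
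\[
\limsup_{N\to\infty}\,(N/\log N)^{1/3}\big(V_N(p)-V(p)\big)<0.
\]
\end{example}

\begin{example}[No convergence]\label{ex-no}
Let $T=2$, $U=[0,1]$, $\Phi=Y$, $f=0$, $\Psi(t)=-(t-1)_+^3(2-t)$, and
\[
\dd Y=2(1-t)_+u\,\dd t+\dd W,\qquad Y(0)=0.
\]
Take $\beta=0$ and $\alpha\in(0,1)$. Every mean is constant after time $1$. So $\tau^u\in[0,1]\cup\{2\}$, and $V(\alpha,0)=0$.

For large $N$, give every agent the constant control $\alpha-N^{-1/2}$. Then $\bar Y-\alpha\le N^{-1/2}(B-1)$, with equality after time $1$. Let $\tau_B$ be the first time at which $B=1$. If $\tau_B>1$, then $\tau_N=\tau_B\wedge2$. Since $\Psi\le0$ on $[0,2]$ and $\Psi=0$ on $[0,1]$,
\[
V_N(\alpha,0)\le\E[\Psi(\tau_B\wedge2)]<0.
\]
Thus Assumption \ref{A3} cannot be dropped in case (b), and the exceptional set can contain a segment in case (a).
\end{example}

\begin{proof}[\textbf{The proof of Theorem \ref{main}}]
We show that, for every $p\in\Pi$ and all large $N$,
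\begin{equation}\label{sandwich}
\inf_{\|p'-p\|\le C\theta_N}V_-(p')-C\theta_N\ \le\ V_N(p)\ \le\ V_+^{C\eps_N}(p)+C\eps_N.
\end{equation}
The second moment of $\sup_t|G(c_N(t))|$ is bounded uniformly. So the exceptional events of Lemma \ref{shadow} contribute $O(N^{-1/2})$ to the expected cost, and may be ignored.

For the upper bound, put $\eps=(C_1+1)\eps_N$. Choose $y=(m,c)\in\K$ that attains $V_+^\eps(p)$ up to $\eps_N$, and a control $u$ with $\|y^u-y\|_\infty\le\eps_N$. Let the agents be independent copies of $(X^u,u)$. On the event of Lemma \ref{shadow}(i), we have $\|y_N-y\|_\infty\le\eps$. By (\ref{perturb}), $\tau_N\in S_\eps(m,p)$. Hence $G(c_N(\tau_N))\le V_+^\eps(p)+C\eps_N$.

For the lower bound, take any $N$-agent control and an outcome in the event of Lemma \ref{shadow}(ii). Let $t=\tau_N$, and let $(m,c)\in\K$ be the curve given by that lemma.

Suppose first that $m_N(t)=\ell_p(t)$. Then $m_N(t)-m_N(s)\ge\beta(t-s)$ for $s\le t$. Let $\ell_{p'}$ be the line through $(t,m(t))$ with slope $\beta-2C_1\theta_N$. Then $\|p'-p\|\le C\theta_N$, and (\ref{incr}) gives
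\[
\ell_{p'}(s)-m(s)\ge C_1\theta_N(t-s-\theta_N),\qquad s\le t.
\]
So $\tau(m,p')\in[t-\theta_N,t]$, and
\[
V_-(p')\le G(c(t))+L\theta_N\le G(c_N(\tau_N))+C\theta_N.
\]
Otherwise $t=T$ and $m_N<\ell_p$ on $[0,T]$. Then Lemma \ref{shadow}(ii) gives $m\le\ell_p+C\theta_N$ on $[0,T]$. For $p'=(\alpha+C\theta_N,\beta)$ we have $T\in S_0(m,p')$, and the same bound on $V_-(p')$ holds. Taking expectations proves (\ref{sandwich}).

Since $V_-$ is lower semicontinuous, (\ref{sandwich}) yields
\[
V_-(p)\le\liminf_NV_N(p)\le\limsup_NV_N(p)\le V_+(p).
\]
Together with (\ref{order}) and Lemma \ref{gap}, this proves (i).

For $p$ as in Lemma \ref{stable}, insert into (\ref{sandwich}) the bound (\ref{low}) with $\rho=C\theta_N$, and the bound (\ref{up}) with $p'=p$ and $\rho=(C\eps_N)^{1/2}$. This gives (\ref{rates}) for large $N$, and hence for all $N\ge2$ after enlarging $C_p$. The same two bounds and (\ref{order}) give $|V(p')-V(p)|\le C_p\|p'-p\|$ for $p'\in P$ near $p$. By Stepanov's theorem, a function is differentiable at almost every point where such an estimate holds. This proves (ii).

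Part (iii) follows from Examples \ref{ex-up}--\ref{ex-no}.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, the varying terminal time problem is the limit of finite population first passage problems for all affine targets outside countably many curves. No hypothesis on the way an optimal mean meets the target is needed. At almost every target the error obeys two different sharp bounds. The loss of order $(\log N/N)^{1/4}$ occurs when the agents must aim beyond a tangency in order not to miss it. The gain of order $(\log N/N)^{1/3}$ occurs when they can wait for a favourable fluctuation.

The constant $C_p$ is not explicit, and the theorem does not identify the limit on the exceptional set. The rates use the convexity of $\K$, which can fail when the dynamics depend on the law. For such dynamics we prove convergence only, in Appendix \ref{app}. The sharp rates in that setting remain open.

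\appendix
\section{General $\Phi(\cdot)$ and interacting agents}\label{app}

Let $\mathcal P_1$ be the space of probability measures on $\R^n$ with finite first moment, with the $1$-Wasserstein distance. Let $U$ be as in Assumption \ref{A1}. Let $b,\sigma,f$ be bounded continuous functions of $(x,\mu,u)\in\R^n\times\mathcal P_1\times U$, where $f$ is real and $b,\sigma$ are Lipschitz in $(x,\mu)$ uniformly in $u$. Let $\Phi,\Psi:\mathcal P_1\to\R$ be continuous, with $\Psi$ bounded. The agents start at $x_0$ and solve
\[
\dd X^i=b(X^i,\mu^N_t,u^i)\dd t+\sigma(X^i,\mu^N_t,u^i)\dd W^i,\qquad\mu^N_t=\frac1N\sum_j\delta_{X^j(t)}.
\]
Consider laws $Q$, with finite first moment, of a continuous path $X$ and a relaxed control $\Lambda_t(\dd a)\dd t$. We give this space of laws the $1$-Wasserstein distance, as in \cite{L17}. Let $Q_t$ be the law of $X(t)$, and put
\[
m^Q(t)=\Phi(Q_t),\qquad c^Q(t)=\E^Q\int_0^t\!\int_Uf(X(s),Q_s,a)\Lambda_s(\dd a)\dd s+\Psi(Q_t).
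\]
Let $\mathcal R$ be the set of laws $Q$ that solve the controlled martingale problem from $x_0$ with coefficients $b(\cdot,Q_t,\cdot)$ and $\sigma(\cdot,Q_t,\cdot)$. Let $Q^N$ be the empirical law of the $N$ paths and controls. For $\alpha>\Phi(\delta_{x_0})$, define
\[
V(p)=\inf_{Q\in\mathcal R}c^Q(\tau(m^Q,p)),\qquad V_N(p)=\inf_{u^1,\dots,u^N}\E\big[c^{Q^N}(\tau(m^{Q^N},p))\big].
\]

\begin{theorem}
Under the assumptions of this appendix, $V_N(p)\to V(p)$ for all $p$ outside countably many Lipschitz curves.
\end{theorem}
\begin{proof}
Apply Theorems 2.11 and 2.12 of \cite{L17} with zero rewards, so that every control is optimal. They give two facts.
\begin{itemize}
\item For any sequence of $N$-agent controls, the laws of $Q^N$ are relatively compact, and every limit is carried by $\mathcal R$.
\item For every $Q\in\mathcal R$, there are $N$-agent controls for which $Q^N\to Q$ in probability.
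\end{itemize}
The map $Q\mapsto(m^Q,c^Q)$ is continuous for the uniform norm. The set $\mathcal R$ is relatively compact, because the coefficients are bounded and $U$ is compact. Let $\K$ be the closure of its image, and define $V_-$, $V_+^\eps$, $V_+$ from this compact set, with $G(c)=c$. Then (\ref{order}) and case (a) of Lemma \ref{gap} hold with the same proofs.

Take controls that attain $V_N(p)$ up to $1/N$. By the first fact, the triples $(m^{Q^N},c^{Q^N},\tau(m^{Q^N},p))$ are tight. Every limit in law $(m,c,t)$ satisfies $(m,c)\in\K$ and $t\in S_0(m,p)$ almost surely, since the latter relation is closed. The costs are bounded, so $\liminf_NV_N(p)\ge V_-(p)$.

Next let $y=(m,c)\in\K$ and $\eps>0$. Choose $Q\in\mathcal R$ whose curve is within $\eps/2$ of $y$. By the second fact and (\ref{perturb}),
\[
\limsup_NV_N(p)\le\max_{t\in S_\eps(m,p)}c(t)+\eps.
\]
Hence $\limsup_NV_N(p)\le V_+(p)$, and Lemma \ref{gap} completes the proof.
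\end{proof}

\end{document}
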